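# Optimality of Nesterov-type Acceleration for Optimization over High-Dimensional Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nesterov-type acceleration can be carried from a vector space to the Stiefel manifold $\mathrm{St}(p,N)$, but the lower bounds that certify its optimality on a vector space do not apply to this compact set. For costs whose first three derivatives are bounded by a constant, and whose initial gap is a fixed constant no larger than this bound, we show that finding an $\epsilon$-stationary point takes $\Theta(\epsilon^{-7/4})$ gradient evaluations. This holds for every $p\le N$ once $N$ exceeds a polynomial in $1/\epsilon$. The lower bound covers randomized and infeasible methods, and a restarted Nesterov method with adaptive Cayley center points attains it. The main tool is a transfer theorem that winds a smooth unconstrained problem into a Stiefel manifold of polynomially larger dimension, at the price of one query per query. It applies to methods that do not end above their initial value, and to all methods if the unconstrained gradient points outward far from the start.**

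***Index Terms*—Stiefel manifold, Cayley parametrization, Nesterov acceleration, non-convex optimization, oracle complexity**

## I. Introduction

We study the number of derivative evaluations needed for the following task.

**Problem I.1.** *Let $\mathrm{St}(p,N):=\{X\in\mathbb R^{N\times p}\mid X^{\mathrm T}X=I_p\}$ with $1\le p\le N$. Given a smooth $f:\mathbb R^{N\times p}\to\mathbb R$, an initial point $X_0\in\mathrm{St}(p,N)$ and $\epsilon>0$,*

$$\text{find } X\in\mathrm{St}(p,N)\ \text{ s.t. }\ \|\operatorname{grad}f(X)\|\le\epsilon, \tag{1}$$

*where $\operatorname{grad}f(X)$ is the orthogonal projection of $\nabla f(X)$ onto the tangent space. We call such an $X$ $\epsilon$-stationary.*

Kume and Yamada [1] run Nesterov's accelerated gradient method (NAG) [2] in a Cayley parametrization of $\mathrm{St}(p,N)$, and restart it whenever the center point is changed. For this Adaptive Localized Cayley Parametrization (ALCP), they state that the gradients tend to zero, and they observe fast convergence numerically. Their work raises two questions: how fast can such a method be, and can any other method be faster?

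On manifolds, gradient descent needs $\mathcal O(\epsilon^{-2})$ steps [3]. With a Lipschitz Hessian, an accelerated method needs $\mathcal O(\epsilon^{-7/4})$ steps up to logarithmic factors [4], and second-order cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ steps [5]. On a vector space, the exponents $2$ and $3/2$ are optimal [6]. The exponent $7/4$ was recently shown to be optimal there as well, by Zhou [7] for deterministic methods and by Zhang et al. [8] for randomized ones. Other lower bounds concern geodesically convex costs in negative curvature [9], [10], or a feasible set accessed through projections [11].

These results do not settle Problem I.1, for two reasons. First, a chain construction for the exponent $7/4$ makes about $\epsilon^{-3/2}$ orthogonal moves of length $\epsilon^{1/2}$. It therefore occupies a ball of radius $\epsilon^{-1/4}$, which does not fit into the unit sphere $\mathrm{St}(1,N)$. Second, every cost on a compact manifold has a minimizer and a maximizer, and cutting off a hard function creates further stationary points. A lower bound for (1) has to hide all of them.

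In this paper, we overcome both obstacles. Under the parameter condition (2) below, we present

- (i) a transfer theorem from a vector space to $\mathrm{St}(p,N)$ for large $N$, valid under either a condition on the output value or an outward condition on the cost (Theorem III.1);
- (ii) lower bounds for (1) against all randomized algorithms, for $N$ at least polynomial in $1/\epsilon$ (Theorem IV.1). If the derivatives up to order $q+1$ are bounded, these are $\Omega(\epsilon^{-(3q+1)/(2q)})$ for first-order methods and $\Omega(\epsilon^{-(q+1)/q})$ for higher-order methods;
- (iii) a NAG with ALCP that matches the first-order bound for $q=2$, with no logarithmic factor (Theorem V.2).

The main new ingredient is (i). It uses random Fourier features [12] to wind a large ball into a small one. It then places a valley on a sloped background, in the spirit of the planar constructions in [13], [14]. The hard functions in (ii) adapt the chains of [6]–[8], and their analysis adapts the block Krylov argument of [15]. The analysis in (iii) borrows restarting with averaging from [16], and unit momentum with the trapezoidal estimate from [17].

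**Notation** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and the induced norm of a derivative $\mathrm D^jf$. The spectral norm is $\|\cdot\|_2$. We split $S\in\mathrm O(N)$ as $[S_{\rm le}\ S_{\rm ri}]$ with $S_{\rm le}\in\mathbb R^{N\times p}$, and $I_{N\times p}$ consists of the first $p$ columns of $I$. Positive constants $c$ and $C$ depend only on the smoothness order $q$ and may change from line to line.

## II. Preliminary

**Definition II.1** (Cayley parametrization [1]). Let $Q_{N,p}$ be the vector space of matrices $V=\begin{bmatrix}A&-B^{\mathrm T}\\B&0\end{bmatrix}\in\mathbb R^{N\times N}$ with $A=-A^{\mathrm T}\in\mathbb R^{p\times p}$. For a center point $S\in\mathrm O(N)$, put

$$\Phi_S^{-1}(V):=2S(I+V)^{-1}I_{N\times p}-S_{\rm le},\qquad f_S:=f\circ\Phi_S^{-1}.$$

**Fact II.2** ([1, Sec. III]).

(a) The map $\Phi_S^{-1}$ is a diffeomorphism onto an open subset of $\mathrm{St}(p,N)$. For $X=\Phi_S^{-1}(V)$, the matrix $M:=(I+S_{\rm le}^{\mathrm T}X)^{-1}$ equals $(I+A+B^{\mathrm T}B)/2$. The map $\Phi_S$ is given by $A=M-M^{\mathrm T}$ and $B=-S_{\rm ri}^{\mathrm T}XM$.

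(b) Let $Q_1\Sigma Q_2^{\mathrm T}$ be an SVD of the upper $p\times p$ block of $X\in\mathrm{St}(p,N)$, and let $S(X):=\operatorname{diag}(Q_1Q_2^{\mathrm T},I)$. Then $\Phi_{S(X)}(X)$ is defined and has spectral norm at most $1$.

(c) For these center points, $S(X)$, $\Phi_S$, $\Phi_S^{-1}$ and $\nabla f_S$ (given $\nabla f$) cost $\mathcal O(Np^2)$ operations.

**Definition II.3** (Cost functions and algorithms). Fix $q\ge1$, $\Delta>0$ and $L=(L_1,\dots,L_q)$.

(a) $\mathcal E_d(\Delta,L)$ is the set of $F\in C^{q+1}(\mathbb R^d)$ with $\|\mathrm D^{j+1}F\|\le L_j$ for $1\le j\le q$ and $F(0)-\inf F\le\Delta$.

(b) $\mathcal S(\Delta,L)$ is the set of $f\in C^{q+1}(\mathbb R^{N\times p})$ with $\|\nabla f\|_2\le L_1$, $\|\mathrm D^{j+1}f\|\le L_j$ for $1\le j\le q$, and $f(X_0)-\min f(\mathrm{St}(p,N))\le\Delta$.

(c) An *algorithm of order* $k\le q+1$ adaptively queries points of the ambient space and receives the value and the first $k$ derivatives of the cost there. It may use randomness and unlimited computation. For Problem I.1, only its output has to be feasible.

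Throughout, we assume

$$\Delta\le L_1\le\dots\le L_q,\qquad L_iL_j\le L_1L_{i+j+1}\quad(i+j<q). \tag{2}$$

**Remark II.4** (On (2)). The second condition follows from the first if $q\le4$ or if all $L_j$ are equal. On the sphere, the gradient bound already limits the gap to $2L_1$.

## III. Transfer from a Vector Space to the Stiefel Manifold

**Theorem III.1** (Transfer). *Assume (2), $0<\epsilon\le L_1$, $1\le p\le N$ and $N\ge C(d^{2q+4}+d\log(L_1/\epsilon))$. There are a map $\xi:\mathbb R^{N\times p}\to\{x\in\mathbb R^d\mid\|x\|\le23L_1/\epsilon\}$ and an assignment $\mathcal E_d(\Delta,L)\ni F\mapsto f^F\in\mathcal S(\Delta,L)$ with the following properties.*

*(a) For $k\le q+1$, the derivatives of $f^F$ at $X$ of orders $0,\dots,k$ are determined by $X$, $F(0)$, and the derivatives of $F$ at $\xi(X)$ of orders $0,\dots,k$.*

*(b) If $X$ is $c\epsilon$-stationary for $f^F$ and $f^F(X)\le f^F(X_0)+cL_1$, then $\|\nabla F(\xi(X))\|\le3\epsilon$.*

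*(c) The condition on $f^F(X)$ in (b) can be dropped if $F$ satisfies the outward condition*

$$\langle\nabla F(x),x\rangle\ge0\quad\text{whenever}\quad F(x)\ge F(0)+L_1\ \text{ or }\ \|x\|\ge L_1/\epsilon. \tag{3}$$

**Remark III.2** (On Theorem III.1). By (a) and (b), an algorithm for Problem I.1 that never ends above its initial value yields an unconstrained algorithm of the same order. The latter uses one more query and loses a constant factor in accuracy. Hence every lower bound for the classes $\mathcal E_d(\Delta,L)$ applies to such algorithms when $N$ is large. In Sec. IV, we use (c) to remove the restriction on the output.

We first wind a large ball into a bounded region.

**Lemma III.3** (Winding map). *Let $R\ge2$ and $n\ge C(d^{2q+4}+d\log R)$. There is a smooth $\varphi:\mathbb R^d\to\mathbb R^n$ such that $\|\varphi\|\le6$, $\|\mathrm D^j\varphi\|\le C$ for $1\le j\le q+2$, $\varphi(x)=(x,0)$ for $\|x\|\le1$, and*

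$$\|\varphi(x)-\varphi(x')\|\ge c\min\{1,\|x-x'\|\}\qquad(\|x\|,\|x'\|\le R). \tag{4}$$

*Proof.* Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_l\in\mathbb R^d$, where $l:=\lfloor(n-d)/2\rfloor$. Define the unit vector

$$\varphi_0(x):=l^{-1/2}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le l}.$$

Then $\|\mathrm D^j\varphi_0(x)[v,\dots,v]\|^2=l^{-1}\sum_i\langle\omega_i,v\rangle^{2j}$. The tensor $l^{-1}\sum_i\omega_i^{\otimes2j}$ has mean square Frobenius deviation at most $Cd^{2j}/l$ from its mean. With probability at least $2/3$, the deviations for all $j\le q+2$ are therefore at most $1/2$.

On this event, $\|\mathrm D^j\varphi_0\|\le C$ and $\|\mathrm D\varphi_0(x)v\|^2\ge\|v\|^2/2$. Taylor's formula gives $r_0\in(0,1)$, depending only on $q$, with $\|\varphi_0(x)-\varphi_0(x')\|\ge\|x-x'\|/2$ for $\|x-x'\|\le r_0$.

Next, $\langle\varphi_0(x),\varphi_0(x')\rangle=k(x-x')$, where $k(z):=l^{-1}\sum_i\cos\langle\omega_i,z\rangle$ has mean $e^{-\|z\|^2/2}$. On the event above, $k$ is $C$-Lipschitz. Put $\eta:=(1-e^{-r_0^2/2})/3$, and take an $(\eta/C)$-net of $\{r_0\le\|z\|\le2R\}$ with at most $(CR)^d$ points. By Hoeffding's inequality, with probability at least $2/3$, $k$ is within $\eta$ of its mean on the whole net.

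Fix a sample in both events. Then $|k(x-x')|\le1-\eta$ for $r_0\le\|x-x'\|\le2R$, and so

$$\|t\varphi_0(x)-\varphi_0(x')\|^2\ge1-k(x-x')^2\ge\eta\qquad(t\in\mathbb R). \tag{5}$$

Choose smooth cutoffs with values in $[0,1]$: $\chi_1$ is $1$ on $[0,4]$ and $0$ on $[5,\infty)$, while $\chi_2$ is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Set

$$\varphi(x):=\big(\chi_1(\|x\|)x,\ \chi_2(\|x\|)\varphi_0(x),\ 0\big).$$

The first block gives (4) if both norms are at most $4$, and the second block gives it if both are at least $2$. In the remaining case, say $\|x\|<2$ and $\|x'\|>4$, it follows from (5). The other claims are immediate. ∎

**Lemma III.4** (Tube). *There is $\delta\in(0,1/2]$, depending only on $q$, with the following property. Let $\mathcal T$ be the open $\delta$-neighborhood of $\varphi(\{\|x\|<R-1\})$. For $u\in\mathcal T$, the function $\|u-\varphi(x)\|$ has a unique minimizer $\pi(u)$ over $\|x\|\le R$. The map $\pi$ is smooth, with $\|\mathrm D^j\pi\|\le C$ for $1\le j\le q+1$. With $\nu(u):=u-\varphi(\pi(u))$, every $\kappa\ge1$ and $G\in C^1(\mathbb R^d)$ satisfy*

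$$\big\|\nabla\big(\kappa\|\nu\|^2+G\circ\pi\big)(u)\big\|\ge c\big(\|\nu(u)\|+\|\nabla G(\pi(u))\|\big). \tag{6}$$

*For $\|u\|<\delta$, $\pi(u)$ consists of the first $d$ coordinates of $u$.*

*Proof.* Let $c_*\le1$ be the constant in (4), so that $\|\mathrm D\varphi(x)v\|\ge c_*\|v\|$ for $\|x\|<R$. Suppose $\|u-\varphi(x_0)\|<\delta$ and $\|x_0\|<R-1$. For small $\delta$, (4) places every minimizer in the open ball of radius $2\delta/c_*<1$ around $x_0$. On this ball, the Hessian of $\frac12\|u-\varphi(\cdot)\|^2$ is

$$\mathcal H=\mathrm D\varphi^{\mathrm T}\mathrm D\varphi-\langle u-\varphi,\mathrm D^2\varphi\rangle,$$

which lies between $(c_*^2/2)I$ and $CI$ for small $\delta$. Hence the minimizer is the unique critical point in this ball. Taking $x_0=0$ proves the last claim.

The implicit function theorem, applied to $\mathrm D\varphi^{\mathrm T}\nu=0$, gives $\mathrm D\pi=\mathcal H^{-1}\mathrm D\varphi^{\mathrm T}$. Repeated differentiation bounds $\mathrm D^j\pi$ by derivatives of $\varphi$ of order at most $j+1$. The gradient in (6) equals $2\kappa\nu+\mathrm D\varphi\,\mathcal H^{-1}\nabla G$, and its two terms are orthogonal. This proves (6). ∎

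We now construct a function on $\mathbb R^{n+1}$. Dividing $F$, $\Delta$, $L$ and $\epsilon$ by $L_1$, and subtracting $F(0)$, we may assume $L_1=1$, $F(0)=0$ and $F\ge-\Delta\ge-1$. Take $n:=N-2$, $R:=23/\epsilon$ and $\kappa:=80/\delta^2$.

Fix a smooth $\psi$ with $\psi(s)=s-4$ for $s\le3$, $\psi'(s)>0$ for $s<5$, and $\psi(s)=0$ for $s\ge5$. Put

$$r(x):=\epsilon\big(\sqrt{1+\|x\|^2}-1\big),\qquad P(x):=\psi\big(F(x)+r(x)\big)\in[-5,0].$$

Both $P$ and $\nabla P$ vanish where $r\ge6$. For $\tau\in[0,1]$, define a *valley* $W_\tau$ on $\mathcal T$ and a small *well* $J$ on $\mathbb R^n$ by

$$e_\tau:=\kappa\|\nu\|^2+(r+\tau P)\circ\pi,\qquad W_\tau:=\psi(e_\tau/3),\qquad J(u):=\psi(\kappa\|u\|^2).$$

If $W_\tau(u)\ne0$, then $\|\nu(u)\|\le\delta/2$ and $\|\pi(u)\|\le21/\epsilon$. Thus $W_\tau$ has compact support in $\mathcal T\subset\{\|u\|\le7\}$, and we extend it by zero. We have $W_\tau\le0$ and $\partial_\tau W_\tau\le0$ everywhere, and $W_\tau\le-1$ where $e_\tau\le9$.

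Fix four smooth nonnegative functions of one variable:

- $\tau$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\beta$ is supported in $[-12,2]$, with $\beta'\ge0$ on $(-\infty,1]$ and $\beta'\ge2$ on $[-11,1]$;
- $\alpha$ is supported in $[0,4]$, with $\alpha'\ge0$ on $[0,3]$, $\alpha'\le0$ on $[3,4]$, and $\alpha'\ge2+4\max|\beta'|$ on $[1,2]$;
- $\gamma$ vanishes on $[0,10]$, with $\gamma'>0$ on $(10,\infty)$ and $\gamma'=2$ on $[11,\infty)$.

For $y=(u,t)\in\mathbb R^n\times\mathbb R$, let

$$H(y):=t+\gamma(\|y\|)+\beta(t)J(u)+\alpha(t)W_{\tau(t)}(u). \tag{7}$$

The term $t$ tilts the plateau outside the valley. The term $\beta J$ opens a descending channel from the minimizer of $t+\gamma(\|y\|)$ into the valley. For $\|y\|\ge13$, only the first two terms remain, so

$$\langle\nabla H(y),y\rangle\ge\|y\|\qquad(\|y\|\ge13). \tag{8}$$

**Lemma III.5** (Stationary points of $H$). *There is $c_1>0$, depending only on $q$, such that $\|\nabla H(u,t)\|\le c_1\epsilon$ implies*

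$$2<t<3,\qquad u\in\mathcal T,\qquad\|\nabla(r+P)(\pi(u))\|\le\epsilon/3.$$

*Proof.* We take $c_1\le1/2$ and decrease it as needed. We use two consequences of compactness. A positive lower bound on $|\psi(s)|$ gives a positive lower bound on $\psi'(s)$. A positive lower bound on $\alpha'(t)$ gives a positive lower bound on $\alpha(t)$.

*Case 1: $t\le0$.* Here $H$ and $\|\nabla H\|$ are functions of $(\|u\|,t)$ that depend only on $q$. If $u=0$, then $\partial_tH=1-\gamma'(|t|)-4\beta'(t)\le-1$. If $u\ne0$, then

$$\nabla_uH=\big(\gamma'(\|y\|)/\|y\|+2\kappa\beta(t)\psi'(\kappa\|u\|^2)\big)u.$$

This can vanish only if $\|y\|\le10$. In that event $\beta(t)>0$, so $\psi'(\kappa\|u\|^2)=0$, whence $J(u)=0$ and $\partial_tH=1$. Thus $H$ has no critical point with $t\le0$. By (8) and compactness in the two variables, $\|\nabla H\|\ge c$ there, and this case is excluded.

If $t>0$ and $\|y\|>10$, then $\partial_tH\ge1$. We may therefore assume $t>0$ and $\|y\|\le10$, where

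$$\partial_tH=1+\beta'J+\alpha'W_\tau+\alpha\tau'\partial_\tau W_\tau,\qquad\nabla_uH=\beta\nabla J+\alpha\nabla W_\tau.$$

*Case 2: $0<t\le2$ and $\kappa\|u\|^2\le5$.* By the last claim of Lemma III.4, $u$ is the orthogonal sum of $(x,0)$ and $\nu$, where $x=\pi(u)$. Hence $e_\tau\le5$ and $W_\tau\le-1$.

If $t\ge1$, then $\partial_tH\le1+4\max|\beta'|-\alpha'\le-1$. If $t<1$ and $\kappa\|u\|^2\le3$, then $\partial_tH\le1-\beta'\le-1$.

It remains to treat $t<1$ and $\kappa\|u\|^2>3$. Here $\tau=0$, and

$$\langle\nabla_uH,u\rangle\ge\big(2\kappa\beta\,\psi'(\kappa\|u\|^2)+\alpha\epsilon/6\big)\|u\|^2.$$

Since $\partial_tH\le1/2$, either $\beta'J\le-1/4$ or $\alpha'W_0\le-1/4$. Thus either $\psi'(\kappa\|u\|^2)\ge c$ or $\alpha\ge c$. As $\beta\ge2$, we obtain $\|\nabla_uH\|\ge c\epsilon$. This excludes Case 2.

*Case 3: $t>2$ or $\kappa\|u\|^2>5$.* The term $\beta J$ vanishes locally. Hence one of $\alpha'W_\tau$ and $\alpha\tau'\partial_\tau W_\tau$ is at most $-1/4$. In either event, $u\in\mathcal T$, $\alpha\ge c$ and $\psi'(e_\tau/3)\ge c$. With $x=\pi(u)$, (6) gives

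$$\|\nu\|+\|\nabla(r+\tau P)(x)\|\le Cc_1\epsilon. \tag{9}$$

Suppose $t\le2$. If $\tau=0$ or $r(x)\ge6$, the gradient in (9) is $\epsilon x/\sqrt{1+\|x\|^2}$. Then $\|u\|\le Cc_1$, contradicting $\kappa\|u\|^2>5$. Otherwise $1<t\le2$ and $e_\tau\le7$, so $\partial_tH\le1-\alpha'\le-1$, which is again impossible.

Hence $t>2$, so $\tau=1$ and $\tau'=0$. Then $\alpha'W_1\le-1/4$ forces $t<3$, and (9) completes the proof. ∎

*Proof of Theorem III.1.* We keep the normalization above.

*Step 1 (Values of $H$).* We have $e_1(0)=-4$ for every $F$. Let $t_0$ minimize $H(0,t)$ over $[2,3]$, and put $y_0:=(0,t_0)$. This point does not depend on $F$. For $t\in[2,3]$,

$$H(u,t)-H(y_0)\ge\alpha(t)\big(W_1(u)-W_1(0)\big),\qquad 2\le\alpha(t)\le C. \tag{10}$$

Since $e_1\ge-4-\Delta$, Lemma III.5 shows that every critical value of $H$ is at least $H(y_0)-C\Delta$.

*Step 2 (Recovery).* Let $\|\nabla H(y)\|\le c_1\epsilon$ and $x:=\pi(u)$. Lemma III.5 gives

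$$\|\nabla r+\psi'(F+r)(\nabla F+\nabla r)\|\le\epsilon/3\quad\text{at }x. \tag{11}$$

If $F(x)+r(x)\le3$, then $\psi'=1$, and $\|\nabla r\|\le\epsilon$ yields $\|\nabla F(x)\|\le3\epsilon$.

Suppose instead that $F(x)+r(x)>3$. Then $e_1(u)>-1$, and (10) gives $H(y)>H(y_0)+1$.

Under (3), this second alternative cannot occur. Indeed, it implies $F(x)>1$ or $\|x\|>2/\epsilon$, so $\langle\nabla F(x),x\rangle\ge0$. The standard inequality

$$\|\nabla F\|^2\le2(F-\inf F) \tag{12}$$

gives $\|\nabla F(0)\|\le\sqrt2$. Hence $F<1$ on the ball of radius $1/2$, and $\|x\|\ge1/2$. The component of the vector in (11) along $x/\|x\|$ is then at least $\epsilon/\sqrt5$, a contradiction.

*Step 3 (The sphere).* Fix a smooth odd $\vartheta$ with $\vartheta'>0$ on $(-\sqrt3/2,\sqrt3/2)$ and $\vartheta=1$ on $[\sqrt3/2,\infty)$. Let $C_0:=27+\gamma(26)$, so that $C_0-H\ge1$ on $\{\|y\|\le26\}$. With the cutoff $\chi_1$ from Lemma III.3, define

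$$h(z):=\vartheta(s)\,\chi_1(\|w\|)\,\big(C_0-H(26w)\big),\qquad z=(w,s)\in\mathbb R^{n+1}\times\mathbb R=\mathbb R^N.$$

Let $\|z\|=1$. If $\|w\|\ge1/2$, then by (8) the derivative of $h$ along the unit tangent vector $(-sw/\|w\|,\|w\|)$ is at least $\vartheta'(s)/2+s\vartheta(s)\ge c$.

On the two caps $\|w\|\le1/2$, we have $\nabla h=\mp26(\nabla H(26w),0)$. Its tangential part has norm at least $\|\nabla H(26w)\|$. Moreover, $h\ge1$ on the upper cap and $h=H(26w)-C_0\le-1$ on the lower cap.

Let $z_0$ be the point of the lower cap with $26w=y_0$. A minimizer of $h$ on the sphere must lie in the lower cap, over a critical point of $H$. By Step 1, $h(z_0)-\min_{\|z\|=1}h\le C\Delta$.

*Step 4 (Derivatives).* Each derivative of $h$ of order $k\le q+1$ is a sum of at most $C$ terms. Each term is bounded by $C$ times a product of norms of derivatives of $F$ of total order at most $k$. These derivatives occur only where $F+r\le5$, and there $\|\nabla F\|\le\sqrt{12}$ by (12). Condition (2) now gives $\|\nabla h\|\le C$ and $\|\mathrm D^{j+1}h\|\le CL_j$.

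*Step 5 (The Stiefel manifold).* Let $z(X)$ be the first column of $X$. After an orthogonal change of coordinates, $z(X_0)=z_0$. Put $f^F(X):=c_0h(z(X))$. For a small constant $c_0$, Steps 3 and 4 give $f^F\in\mathcal S(\Delta,L)$.

Write $z(X)=(w,s)$ and $26w=(u,t)$. Set $\xi(X):=\pi(u)$ if $u\in\mathcal T$, and $\xi(X):=0$ otherwise. Then (a) follows from (7).

Finally, let $X\in\mathrm{St}(p,N)$ have columns $z,x_2,\dots,x_p$, and let $g:=c_0\nabla h(z)$. Then

$$\|\operatorname{grad}f^F(X)\|^2=\|(I-XX^{\mathrm T})g\|^2+\tfrac12\sum_{j\ge2}\langle x_j,g\rangle^2\ge\tfrac12\|g-\langle z,g\rangle z\|^2.$$

By Step 3, a $c\epsilon$-stationary $X$ has $z$ in a cap and $\|\nabla H(26w)\|\le c_1\epsilon$. Step 2 proves (c). If also $f^F(X)\le f^F(X_0)+c_0$, then $z$ is in the lower cap and $H(26w)\le H(y_0)+1$. Step 2 then proves (b). ∎

## IV. Lower Bounds over the Stiefel Manifold

**Theorem IV.1** (Lower bounds for Problem I.1). *Assume (2), and put $\sigma:=\max_{1\le j\le q}(\epsilon/L_j)^{1/j}$. Let $\epsilon\sigma\le c\Delta$, $N\ge C(L_1/\epsilon)^C$ and $1\le p\le N$. Consider a randomized algorithm that either*

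*(a) has order one and makes at most $c\,\dfrac{\Delta}{\epsilon\sigma}\sqrt{\dfrac{L_1\sigma}{\epsilon}}$ queries, or*

*(b) has order at most $q+1$ and makes at most $c\,\dfrac{\Delta}{\epsilon\sigma}$ queries.*

*Then, for some $f\in\mathcal S(\Delta,L)$, its output is $\epsilon$-stationary with probability at most $1/10$.*

We need hard unconstrained functions that satisfy (3). They are built from a matrix $\Gamma\succeq I$ and unit vectors $a,b\in\mathbb R^{m_0}$, of one of two types.

- *Type (a).* For an integer $m\ge1$, let $m_0:=3m$ and $\Gamma:=I+m^2\Lambda$, where $\Lambda$ is the Laplacian of the path on $3m$ vertices. The vectors $a$ and $b$ are the normalized indicators of the first and last $m$ vertices.
- *Type (b).* Let $m=m_0=1$ and $\Gamma=a=b=1$.

In both cases $\|\Gamma\|_2\le5m^2$. Put $\theta_0:=10^{-3}$. Fix a smooth nondecreasing $\lambda$ that is $0$ on $(-\infty,\theta_0/4]$ and $1$ on $[\theta_0/2,\infty)$. Fix a smooth $\mu\ge0$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-3,3]$.

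Let $2\le T\le n_0$ and $d:=m_0n_0$. For $x\in\mathbb R^{m_0\times n_0}\cong\mathbb R^d$ with columns $x_i$, define

$$F_0(x):=\tfrac12\langle x,\Gamma x\rangle-G(x),\qquad G(x):=\mu(a^{\mathrm T}x_1)+\sum_{i=1}^{T-1}\lambda(b^{\mathrm T}x_i)\,\mu(a^{\mathrm T}x_{i+1}).$$

Each column occurs in at most two summands, so

$$0\le G\le CT,\qquad\|\nabla G\|\le C\sqrt T,\qquad\|\mathrm D^jG\|\le C\quad(2\le j\le q+1). \tag{13}$$

**Lemma IV.2** (Large gradient). *If $b^{\mathrm T}x_T<\theta_0/2$, then $\|\nabla F_0(x)\|>\theta_0/2$.*

*Proof.* We first show that $\theta:=b^{\mathrm T}\Gamma^{-1}a\ge\theta_0$. This is clear for type (b).

For type (a), let $v:=\sqrt m\,\Gamma^{-1}a$ and $s_j:=\sum_{i\ge j}v_i$. The equation at a smallest entry of $v$ shows that $v\ge0$. Summing all the equations gives $s_1=m$. Summing those with index at least $j\ge2$ gives

$$m^2(v_{j-1}-v_j)\le s_j,\qquad\text{with equality for }j>m.$$

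Hence $v_{j-1}+s_{j-1}/m\le(1+2/m)(v_j+s_j/m)$, and iteration yields $1\le2e^6v_{3m}$. Since $v_j$ is nonincreasing for $j\ge m$, we obtain $\theta\ge v_{3m}\ge\theta_0$.

Now suppose $\|\nabla F_0(x)\|\le\theta_0/2$, and let $i$ be the least index with $b^{\mathrm T}x_i<\theta_0/2$. The $i$th column of the gradient gives

$$\Gamma x_i=\mu'(a^{\mathrm T}x_i)\,a+\zeta b+e,\qquad\zeta\ge0,\quad\|e\|\le\theta_0/2.$$

Multiplying by $b^{\mathrm T}\Gamma^{-1}$ gives $\mu'\theta+\zeta\,b^{\mathrm T}\Gamma^{-1}b<\theta_0$. The Cauchy–Schwarz inequality gives $b^{\mathrm T}\Gamma^{-1}b\ge\theta^2$. Thus $\mu'<1$ and $\zeta\theta<1$. Multiplying by $a^{\mathrm T}\Gamma^{-1}$ instead gives $|a^{\mathrm T}x_i|<3$. Hence $\mu'=1$, a contradiction. ∎

**Lemma IV.3** (Slow progress). *Let $K:=mT$ for type (a) and $K:=T-1$ for type (b). Let $\bar R\ge1$ and $n_0\ge Cm_0KT\bar R^2$. Put $F_U:=F_0\circ U^{\mathrm T}$, where $U$ is uniformly distributed on $\mathrm O(d)$. Consider an algorithm whose queries $x^{(0)},x^{(1)},\dots$ have norm at most $\bar R$, and which has order one in the case of type (a). With probability at least $9/10$, $\|\nabla F_U(x^{(k)})\|>\theta_0/2$ for all $k<K$.*

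*Proof.* We may fix the random seed of the algorithm. Let $a_i$ and $b_i$ be the matrices whose $i$th columns are $a$ and $b$, and whose other columns vanish.

Define coordinate subspaces $E_0\subset\dots\subset E_K$, with $E_K$ consisting of the first $T$ columns. For type (b), $E_k$ consists of the first $k+1$ columns. For type (a) and $k=(i-1)m+j<K$ with $0\le j<m$, it consists of the first $i-1$ columns and the first $m+j$ entries of column $i$. For $k<K$, we have

$$a_1\in E_0,\qquad\Gamma E_k\subset E_{k+1},\qquad b_T\perp E_k.$$

Moreover, for each $i<T$, either $b_i\perp E_k$ or $b_i,a_{i+1}\in E_{k+1}$.

Obtain $F^{(k)}$ from $F_0$ by deleting the summands $\lambda(b^{\mathrm T}x_i)\mu(a^{\mathrm T}x_{i+1})$ with $b_i\perp E_k$. Its non-quadratic part depends only on the projection onto $E_{k+1}$. Consider the modified run in which query $k$ is answered using $F^{(k)}\circ U^{\mathrm T}$.

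We construct independent standard Gaussian matrices $g_0,\dots,g_{K-1}$ such that, in this run,

$$U^{\mathrm T}x^{(k)}\in V_k+\mathbb Rg_k,\qquad V_k:=E_k+\operatorname{span}\{\Gamma^lg_j\mid j<k,\ 0\le l\le k-j\}. \tag{14}$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $g_0,\dots,g_{k-1}$ and the restriction $U|_{V_k}$. We show by induction that $x^{(k)}$ is $\mathcal G_k$-measurable and that, given $\mathcal G_k$, the map $U$ is uniform among the orthogonal extensions of $U|_{V_k}$. Both statements hold for $k=0$.

Choose a $\mathcal G_k$-measurable unit vector $w\perp UV_k$ with $x^{(k)}\in UV_k+\mathbb Rw$. Conditionally, $U^{\mathrm T}w$ is uniform on the unit sphere of $V_k^\perp$. Multiply it by a fresh chi variable with $\dim V_k^\perp$ degrees of freedom, and add a fresh standard Gaussian vector of $V_k$. The result $g_k$ is standard Gaussian, is independent of $\mathcal G_k$, and satisfies (14).

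Conditioning on $g_k$ fixes $U$ on $V_k+\mathbb Rg_k$ and leaves the extension uniform. The extension remains uniform after $U$ is revealed on the larger space $V_{k+1}$, which is now determined.

The space $V_{k+1}$ contains $U^{\mathrm T}x^{(k)}$, its image under $\Gamma$, and $E_{k+1}$. Thus the returned value and gradient are $\mathcal G_{k+1}$-measurable. For type (b), the quadratic part is $\|x\|^2/2$ regardless of $U$, so the higher derivatives are measurable too. This completes the induction.

Let $Y\subset\mathbb R^{n_0}$ be the span of the $m_0K$ rows of $g_0,\dots,g_{K-1}$. Let $\eta$ be the Frobenius norm of the first $T$ columns of the orthogonal projector onto $Y$. By rotational invariance, $\mathbb E\eta^2=m_0KT/n_0$. Hence $\eta\le\theta_0/(10\bar R)$ with probability at least $9/10$.

On this event, use (14) to write $U^{\mathrm T}x^{(k)}=e+y$, where $e\in E_k$ and the rows of $y$ lie in $Y$. Since $|\langle e,y\rangle|\le\eta\|e\|\|y\|$, we have $\|y\|\le2\bar R$. Whenever $i\le T$ and $b_i\perp E_k$, it follows that

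$$|\langle b_i,U^{\mathrm T}x^{(k)}\rangle|\le2\eta\bar R<\theta_0/4.$$

The deleted summands therefore vanish near each query, and the modified run coincides with the true run. Taking $i=T$ and applying Lemma IV.2 proves the claim. ∎

*Proof of Theorem IV.1.* Let $c_{\rm tr}$ be the constant $c$ of Theorem III.1, and put $\epsilon':=\epsilon/c_{\rm tr}$. Use the type corresponding to the case of the theorem, with $m:=\lfloor\sqrt{L_1\sigma/\epsilon}\rfloor\ge1$ for type (a). Set

$$F(x):=\frac{6\epsilon'}{\theta_0}\,C_1\sigma\,F_U\Big(\frac{x}{C_1\sigma}\Big),\qquad T:=\Big\lfloor\frac{c_2\Delta}{\epsilon\sigma}\Big\rfloor.$$

We choose $C_1$ large, then $c_2$ small, and finally the constant in the hypothesis $\epsilon\sigma\le c\Delta$ small. Since $\sigma\ge\epsilon/L_1$, the last choice ensures $T\ge4$ and $\epsilon'\le L_1$.

We have $\epsilon/\sigma^j\le L_j$ and $m^2\epsilon/\sigma\le L_1$. Together with (13), these give $\|\mathrm D^{j+1}F\|\le L_j$. The gap of $F$ is at most $CC_1\epsilon\sigma T\le\Delta$. Hence $F\in\mathcal E_d(\Delta,L)$.

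To verify (3) with $\epsilon'$, put $\bar x:=U^{\mathrm T}x/(C_1\sigma)$ and $\mathcal Q:=\langle\bar x,\Gamma\bar x\rangle\ge\|\bar x\|^2$. By (13),

$$\langle\nabla F_0(\bar x),\bar x\rangle\ge\mathcal Q-C\sqrt{T\mathcal Q},$$

which is nonnegative once $\mathcal Q\ge C^2T$. If $F(x)\ge F(0)+L_1$, then $\mathcal Q/2+\mu(0)\ge cT/(c_2C_1)$. If $\|x\|\ge L_1/\epsilon'$, then $\|\bar x\|\ge cT/(c_2C_1)$. For small $c_2$, either inequality suffices.

Take $\bar R:=\max\{1,23L_1/(\epsilon'C_1\sigma)\}$ and the least $n_0$ allowed by Lemma IV.3. Since $\epsilon/L_1\le\sigma\le1$, the numbers $m$, $T$, $\bar R$ and $d$ are bounded by a polynomial in $L_1/\epsilon$. Thus Theorem III.1 applies with accuracy $\epsilon'$.

Run an algorithm with at most $K-1$ queries on $f^F$, and count its output as one more query. The value $F(0)$ does not depend on $U$. By Theorem III.1(a), the run is simulated by at most $K$ queries to $F_U$, all of norm at most $\bar R$. By Theorem III.1(c), an $\epsilon$-stationary output gives a query with $\|\nabla F_U\|\le\theta_0/2$.

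By Lemma IV.3, this has probability at most $1/10$ on average over $U$, and hence for some $U$. Since $K-1\ge mT/2$, the theorem follows. ∎

**Remark IV.4** (On Theorem IV.1).

(a) (Exponents). For fixed $\Delta$ and $L$, the first-order bounds for $q=1,2,3$ are $\epsilon^{-2}$, $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$. The second-order bound for $q=2$ is $\epsilon^{-3/2}$. Thus the exponents in [3]–[5] cannot be improved independently of the dimension, even on spheres or on orthogonal groups.

(b) (Vector spaces). The function $c_0H(y_0+\cdot)$ belongs to $\mathcal E_{n+1}(\Delta,L)$ in the normalization of Sec. III. By Step 2, the same lower bounds therefore hold for randomized unconstrained algorithms with arbitrary queries. This extends the randomized first-order bound of [8] from $q=2$ to every $q$, under (2).

## V. Optimal Nesterov Acceleration Based on ALCP

Let $q=2$. As in [1], Alg. 1 restarts NAG and changes the center point at the same time. It differs in using unit momentum, a restart test on the speed, and an averaged output. Its parameters are

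$$\ell:=8L_1,\quad\rho:=44L_2,\quad\epsilon_0:=\frac{\epsilon}{34},\quad m:=\Big\lfloor\Big(\frac{\ell^2}{9\rho\epsilon_0}\Big)^{1/4}\Big\rfloor,\quad\bar v:=\frac{\epsilon_0m}{2\ell}.$$

**Algorithm 1** NAG with ALCP and a speed limit

**Input:** $X_0$, $\epsilon$, $L_1$, $L_2$. Set $X\leftarrow X_0$.

1. Set $S\leftarrow S(X)$ and $Y_0=Z_0=\Phi_S(X)$.
2. For $k=0,\dots,m-1$:
   - set $Y_{k+1}=Z_k-\ell^{-1}\nabla f_S(Z_k)$;
   - if $\|Y_{k+1}-Y_k\|>\bar v$, set $X\leftarrow\Phi_S^{-1}(Y_{k+1})$ and go to 1;
   - set $Z_{k+1}=Y_{k+1}+(Y_{k+1}-Y_k)$.

**Output:** $\Phi_S^{-1}(\bar Z)$, where $\bar Z:=m^{-1}\sum_{k<m}Z_k$.

**Lemma V.1** (Smoothness and mobility). *Let $f\in\mathcal S(\Delta,L)$ with $L_1\le L_2$, and let $S\in\mathrm O(N)$. Then $\|\mathrm D^2f_S\|\le\ell$ and $\|\mathrm D^3f_S\|\le\rho$ on $Q_{N,p}$. If $\|V\|_2\le2$, then*

$$\|\operatorname{grad}f(\Phi_S^{-1}(V))\|\le34\|\nabla f_S(V)\|.$$

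*Proof.* Since $\|(I+V)^{-1}\|_2\le1$, the $j$th derivative of $\Phi_S^{-1}$ in unit directions has Frobenius norm at most $2\cdot j!$. For $j\ge2$, the same bound holds in the nuclear norm, which is dual to the spectral norm. The chain rule gives $\|\mathrm D^2f_S\|\le4L_1+4L_1$ and $\|\mathrm D^3f_S\|\le8L_2+24L_1+12L_1$.

If $\|V\|_2\le2$, then $\|M\|_2\le7/2$ in Fact II.2(a). Along a unit tangent vector $\dot X$, we have $\dot M=-MS_{\rm le}^{\mathrm T}\dot XM$. Hence $\|\dot A\|\le49/2$ and $\|\dot B\|\le63/4$, which give $\|\mathrm D\Phi_S\|\le34$. The last claim follows from $f=f_S\circ\Phi_S$ on the image of $\Phi_S^{-1}$. ∎

**Theorem V.2** (Convergence rate of Alg. 1). *Let $q=2$, $L_1\le L_2$, $f\in\mathcal S(\Delta,L)$ and $0<\epsilon\le L_1^2/L_2$. For all $p\le N$, Alg. 1 outputs an $\epsilon$-stationary point after at most*

$$C\big(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}+L_1^{1/2}(L_2\epsilon)^{-1/4}\big)$$

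*gradient evaluations, with $\mathcal O(Np^2)$ further operations per evaluation.*

*Proof.* The assumption on $\epsilon$ gives $m\ge1$. Within one run of the loop, put $v_0:=0$, $v_{k+1}:=Y_{k+1}-Y_k$ and $g_k:=\ell^{-1}\nabla f_S(Z_k)$. Then

$$g_k=v_k-v_{k+1},\qquad Z_{k+1}-Z_k=v_{k+1}-g_k=2v_{k+1}-v_k.$$

If iteration $k$ is reached, then $\|Z_{j+1}-Z_j\|\le3\bar v$ for $j<k$. The trapezoidal rule on each such segment has error at most $\rho(3\bar v)^3/12$. Therefore

$$f_S(Z_k)-f_S(Z_0)\le\frac\ell2\sum_{j<k}\langle g_j+g_{j+1},\,v_{j+1}-g_j\rangle+\frac94\rho m\bar v^3.$$

The two parts of the sum telescope:

$$\sum_{j<k}\langle g_j+g_{j+1},v_{j+1}\rangle=-\langle v_k,v_{k+1}\rangle\le\tfrac12\|g_k\|^2-\tfrac12\|v_{k+1}\|^2,$$

$$-\sum_{j<k}\langle g_j+g_{j+1},g_j\rangle\le\tfrac12\sum_{j<k}\big(\|g_{j+1}\|^2-\|g_j\|^2\big)\le\tfrac12\|g_k\|^2.$$

The gradient step gives $f_S(Y_{k+1})\le f_S(Z_k)-\frac\ell2\|g_k\|^2$, and the parameters satisfy $18\rho m\bar v\le\ell$. Combining these estimates, we obtain

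$$f_S(Y_{k+1})\le f_S(Y_0)-\frac\ell4\|v_{k+1}\|^2+\frac\ell8\bar v^2.$$

Each restart thus lowers $f$ by at least $\ell\bar v^2/8$. The number of gradient evaluations is at most

$$m\Big(1+\frac{8\Delta}{\ell\bar v^2}\Big)=m+\frac{32\Delta\ell}{\epsilon_0^2m},$$

which is the stated bound.

In the last run, $\sum_{k<m}\nabla f_S(Z_k)=-\ell v_m$ and $\|Z_k-\bar Z\|\le3m\bar v$. Expand the gradients around $\bar Z$. The linear terms cancel on averaging, so

$$\|\nabla f_S(\bar Z)\|\le\frac{\ell\bar v}{m}+\frac\rho2(3m\bar v)^2\le\frac{\epsilon_0}2+\frac{\epsilon_0}8.$$

Finally, $3m\bar v\le\frac12\sqrt{\epsilon_0/\rho}\le1$. Fact II.2(b) gives $\|\bar Z\|_2\le2$, and Lemma V.1 shows that the output is $\epsilon$-stationary. The operation count follows from Fact II.2(c). ∎

**Corollary V.3** (Optimal complexity). *Let $q=2$, $\Delta\le L_1\le L_2$ and $0<\epsilon\le\min\{L_1^2/L_2,\ c(\Delta^2L_2)^{1/3}\}$. Let $N\ge C(L_1/\epsilon)^C$ and $1\le p\le N$. The least number of queries with which a randomized first-order algorithm solves Problem I.1, with probability at least $1/2$ for every $f\in\mathcal S(\Delta,L)$, is*

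$$\Theta\big(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\big),$$

*with absolute constants. The deterministic Alg. 1 attains this order.*

*Proof.* Here $\sigma=\sqrt{\epsilon/L_2}$, so Theorem IV.1(a) gives the lower bound. In Theorem V.2, the first term dominates the second because $\epsilon^{3/2}\le\Delta L_2^{1/2}$. ∎

**Remark V.4** (Scope). The lower bounds are worst-case statements for large $N$, and we have not optimized the polynomial threshold on $N$. They do not exclude faster methods in fixed dimension, or for special costs such as the Procrustes and joint diagonalization problems tested in [1]. For $q\ge3$, we have proved lower bounds only.
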